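# Moving the +1: a short proof that RESET controls the FDR under conditionally independent null labels

Claude

*Autonomous unpublished manuscript*

## Abstract

RESET, a procedure of Freestone, Käll, Noble and Keich, lets a semi-supervised model rerank the winners of a target-decoy competition. Its main theorem states that both the single-decoy and the two-decoy versions control the false discovery rate (FDR). The assumption is that, given the scores, the features and the false null labels, the true nulls are independently target wins with probability 1/2 (one decoy) or 1/3 (two decoys). The standard proofs of such guarantees use either a stopped supermartingale or a comparison of leave-one-out cutoffs.

Here we prove the theorem, under the same assumption, by pairing outcomes that differ in one label. The proof uses a single auxiliary cutoff, obtained by moving the "+1" in the estimated FDR from the decoy count to the target count. We show that the FDR *equals* the expectation of a quantity that is at most $\alpha$ by the definition of this cutoff. No lemma or outside result is needed.

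**Keywords:** false discovery rate control, target-decoy competition, knockoffs, side information

## 1 Introduction

A procedure that tests $m$ null hypotheses controls the FDR at level $\alpha$ if the expected fraction of true nulls among its discoveries is at most $\alpha$ [3]. Target-decoy competition (TDC) [5, 9] and the knockoff filter [1] achieve this without p-values. Each observed score competes with an artificial null score, and the hypotheses are ranked without looking at which of the two won. The list is then cut at the last position where the number of decoy wins, plus 1, is small enough relative to the number of target wins. This rule is Barber and Candès' Selective SeqStep+, or SeqStep+ for short.

Freestone et al. designed RESET so that the ranking can be learned from the same data [7]. A random subset of the decoy wins is spent on training a model, and the rest are passed to SeqStep+ along with the target wins. Their Theorem 1 says that this controls the FDR whatever model is used, provided the true null labels are conditionally independent coin flips with the appropriate bias.

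The established route to this result has two stages [8]. One first derives the conditional law of the labels that survive the split, and then invokes the FDR control of SeqStep+. Most of the work is in the second stage, for which there are two standard arguments. The original one applies optional stopping to a reverse-time supermartingale [1]; see [10] for a recent account. The more elementary one, and the simplest we know of, is the leave-one-out argument of Barber, Candès and Samworth [2], which was adapted to general SeqStep+ in [11] and is also used in [14]. It gives each hypothesis its own cutoff and then proves that the relevant cutoffs agree. Both arguments begin by replacing the false discovery proportion (FDP) with a ratio of true null target wins to true null decoy wins.

In this paper we compute the FDR of RESET directly. Turning a decoy into a target lowers the subsequent decoy counts by 1 and raises the subsequent target counts by 1. Its only effect on the SeqStep+ inequality is therefore to move the "+1" to the other side. This lets us charge the false discoveries to the decoys above one explicit cutoff, and the definition of that cutoff says that the total charge is at most $\alpha$.

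The idea of changing one null label is not ours. It comes from [2], which is the closest earlier work, and Soloff recently used it to control the boundary FDR of a different procedure [13]. Splitting the FDP into one term per true null is standard for the Benjamini–Hochberg procedure [6], and a related symmetry, between the calibration points and one test point, is used for conformal p-values [12]. Our contribution is the explicit common cutoff, the exact formula for the FDR that it yields, and the resulting shorter proof.

## 2 The RESET procedure

### 2.1 Competition with side information

Let $N\subseteq\{1,\dots,m\}$ index the true null hypotheses. The target score of each hypothesis competes with one or two decoy scores, depending on the version of RESET. For hypothesis $i$ the competition yields a winning score $W_i$, a feature vector $\mathbf x_i$, and a label $L_i$, which is $1$ for a target win and $-1$ for a decoy win. The FDR of a list of discoveries $R$ is

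$$\mathrm{FDR}=E\left[\frac{|R\cap N|}{|R|\vee 1}\right].$$

### 2.2 The single-decoy and two-decoy versions

Set $r=2$ for the single-decoy version and $r=1$ for the two-decoy version. In the notation of [7], $r=c/(1-c)$ with $c=2/3$ and $c=1/2$, respectively. Given $\alpha\in(0,1)$, RESET proceeds as follows.

1. Run the competition to obtain $(W,\mathbf x,L)$.

2. Toss a fair coin for each decoy win, independently of the data and of the other coins, to declare it a **training** decoy or an **estimating** decoy. Let $J$ be the set of **pseudo targets**, which consists of the target wins and the estimating decoys.

3. Rank $J$ by any measurable rule that depends only on $(W,\mathbf x,J,U)$. Here $U$ is a random seed, independent of the data and the coins, which covers randomized training and tie breaking. Thus the rule knows which hypotheses are training decoys, but it is not told the labels within $J$.

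4. For $0\le k\le |J|$, let $T_k$ and $D_k$ count the target wins and the estimating decoys among the top $k$ pseudo targets. Let

$$k_0=\max\{k:\ r\,(D_k+1)\le \alpha\,T_k\},\tag{1}$$

with $k_0=0$ if no $k$ qualifies. Report the set $R$ of target wins among the top $k_0$.

The inequality in (1) is often written with $T_k\vee1$ in place of $T_k$. The two forms can differ only at positions that precede every target win, so they give the same $R$.

### 2.3 The FDR guarantee

The following are Assumption 2 and Theorem 1 of [7].

**Assumption 1.** *Given $W$, $\mathbf x$ and $(L_j)_{j\notin N}$, the labels $(L_i)_{i\in N}$ are independent and each equals $1$ with probability $p$, where $p=1/2$ with one decoy and $p=1/3$ with two decoys.*

**Theorem 1.** *If Assumption 1 holds, then each version of RESET has $\mathrm{FDR}\le\alpha$, for every $\alpha\in(0,1)$ and every ranking rule allowed in Step 3.*

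Note that $r=2p/(1-p)$ in both versions, so the proof in the next section treats them together.

## 3 Moving the +1

### 3.1 Proof of Theorem 1

Move the $+1$ in (1) to the other side and define

$$k_1=\max\{k:\ r\,D_k\le\alpha\,(T_k+1)\}.\tag{2}$$

The maximum exists because $k=0$ qualifies. Let $S$ be the set of estimating decoys among the top $k_1$ pseudo targets, so that $|S|=D_{k_1}$.

Condition on $(W,\mathbf x,U)$. What remains random is the *outcome* $y\in\{\text{target},\text{estimating},\text{training}\}^m$, which lists the type of each hypothesis. The probability $P(y)$ is the conditional probability of its labels, multiplied by $1/2$ for each decoy win.

Fix $i\in N$. Pair each outcome $y$ in which $i$ is an estimating decoy with the outcome $y'$ in which $i$ is a target win and all other types are unchanged. Every outcome in which $i$ is a target win occurs exactly once as $y'$. By Assumption 1, passing from $y$ to $y'$ multiplies the probability of the labels by $p/(1-p)$. It also removes one factor of $1/2$, so

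$$P(y')=r\,P(y).\tag{3}$$

The two outcomes have the same $J$, and hence the same ranking. Let $j$ be the position of $i$ in this ranking. For every $k\ge j$,

$$D_k(y')+1=D_k(y)\qquad\text{and}\qquad T_k(y')=T_k(y)+1 .$$

So a position $k\ge j$ satisfies the inequality in (1) for $y'$ exactly when it satisfies the inequality in (2) for $y$. If there is no such position, then $i\notin R(y')$ and $i\notin S(y)$. Otherwise the largest one is both $k_0(y')$ and $k_1(y)$, so that $i\in R(y')$, $i\in S(y)$ and $|R(y')|=T_{k_1}(y)+1$. In either case,

$$\frac{\mathbf 1\{i\in R(y')\}}{|R(y')|\vee1}=\frac{\mathbf 1\{i\in S(y)\}}{T_{k_1}(y)+1}.\tag{4}$$

Multiply (3) by (4), sum over the pairs and over $i\in N$, and average over $(W,\mathbf x,U)$. Since $R$ contains only target wins and $S$ only estimating decoys, we obtain

$$\mathrm{FDR}=E\left[\frac{r\,|S\cap N|}{T_{k_1}+1}\right]\le E\left[\frac{r\,D_{k_1}}{T_{k_1}+1}\right]\le\alpha,\tag{5}$$

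where the last step is the inequality in (2) at $k=k_1$. ∎

### 3.2 A small example

The equality in (5) can be checked by hand in a small case. Take the two-decoy version with $\alpha=1/2$ and $m=3$ true nulls, ranked by their indices. All 27 outcomes are equally likely. Write the ranked pseudo targets as a word in t (target) and e (estimating). A word of length 3 comes from one outcome, and a word of length 2 comes from three. The words that contribute to either side are listed below.

| Words | Outcomes | FDP | $rD_{k_1}/(T_{k_1}+1)$ |
|---|---|---|---|
| tt | 3 | 1 | 0 |
| te, et | 6 | 0 | 1/2 |
| ttt | 1 | 1 | 0 |
| tte | 1 | 1 | 1/3 |
| tet, ett | 2 | 0 | 1/3 |
| tee, ete | 2 | 0 | 1/2 |

Both quantities have expectation $5/27$. The FDP sometimes exceeds $\alpha$, whereas the quantity in the last column never does.

## 4 Comparison with earlier proofs

### 4.1 Neither a martingale nor a cutoff-comparison lemma is needed

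To apply a known result on SeqStep+ to RESET, one first shows that, conditional on the split, the true null labels in $J$ are still independent and have the right bias [8, Lemma 1]. In our proof the split enters only through the factor of $1/2$ in (3).

The larger saving is in the analysis of SeqStep+ itself. Let $V_k^+$ and $V_k^-$ count the true null target wins and the true null estimating decoys among the top $k$. In our notation, both standard arguments start from

$$\mathrm{FDP}\le\frac{\alpha}{r}\cdot\frac{V^+_{k_0}}{1+V^-_{k_0}},$$

and must then show that the last ratio has expectation at most $r$.

- **The martingale argument** [1] builds a reverse-time filtration and verifies that $V_k^+/(1+V_k^-)$ is a supermartingale and that $k_0$ is a stopping time. It then applies the optional stopping theorem and evaluates a binomial expectation.

- **The leave-one-out argument** [2, 11] defines, for each hypothesis, the cutoff that would result if its label were set to $1$. It rewrites the ratio in terms of these cutoffs and changes one label in each term, which leaves a sum whose denominators involve different cutoffs. A separate lemma shows that the cutoffs of two decoys coincide whenever the longer of their two lists contains both decoys [2, Lemma 6]. With this lemma the denominators can be rewritten so that the sum is at most 1.

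Our proof keeps the label change of the second argument, along with the observation behind its lemma: past the changed position, the counts do not depend on which decoy was changed. We use this observation to write down the common cutoff (2) in advance, so there is no family of cutoffs to compare. We also keep the actual denominator $|R|$, which becomes the same number $T_{k_1}+1$ in every term. The auxiliary ratio, the comparison lemma and the rewriting of the denominators therefore all drop out.

This comparison concerns the arguments just described. Deng and Fu report three proofs for SeqStep+ in the supplement to [4]. We have not examined that supplement, or those of [7, 8].

### 4.2 The same proof covers unequal and dependent null labels

A later version of RESET allows a general splitting probability and independent true null labels with unequal probabilities [8, Theorem 1]. Unequal probabilities require an additional argument there. In our proof they only turn (3) into an inequality, and a bound on each label's conditional probability can replace independence. The details are in Supplementary Section S.1.

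**Theorem 2.** *Let $\alpha,p\in(0,1)$ and $s\in[0,1)$, and suppose that for every $i\in N$,*

$$P\big(L_i=1\mid W,\mathbf x,(L_j)_{j\ne i}\big)\le p\quad\text{almost surely}.$$

*Run Steps 1–4 with coins that select a training decoy with probability $s$, and with $r=\frac{p}{(1-p)(1-s)}$. Then $\mathrm{FDR}\le\alpha$.*

When $s=0$ there are no training decoys, and this is the known guarantee for SeqStep+ under a conditional bound on the null labels [2, 4, 11]. Taking also $p=1/2$ and ranking by $W$ gives the FDR control of TDC and knockoff+.

## 5 Discussion

The proof gives each design choice of RESET one role. Hiding the labels of the pseudo targets ensures that paired outcomes are ranked identically. Splitting the decoys with independent coins makes $r$ the ratio of their probabilities. The $+1$ in (1) stands for the decoy that a falsely discovered target becomes in the paired outcome.

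Under Assumption 1, the equality in (5) also shows that RESET is conservative for exactly two reasons: false nulls may appear among the estimating decoys in $S$, and the inequality in (2) may be strict at $k_1$. The argument relies on the FDR being a sum of contributions from individual hypotheses, and it does not address the control of the tail of the FDP studied in [8].

## Supplementary Information

### S.1 Proof of Theorem 2

Condition on $(W,\mathbf x,U)$, fix $i\in N$, and pair $y$ with $y'$ as in Section 3.1. Let $q$ be the probability that all hypotheses other than $i$ have the types that they have in $y$. The coins and the seed are independent of the data, so the assumed bound gives

$$P(y')\le p\,q\qquad\text{and}\qquad P(y)\ge(1-p)(1-s)\,q .$$

Hence $P(y')\le r\,P(y)$. Equation (4) is deterministic and holds for every $r>0$. Multiplying and summing as before gives (5) with "$\le$" in place of its equality. ∎
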